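# The Cost of Removing the Riccati Constraint in Maximum Likelihood Identification of Networks of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum likelihood identification of a network of ARMAX modules, an algebraic Riccati equation ties the Kalman gain to the module parameters. This paper determines when that constraint can be removed without increasing the asymptotic covariance of the plant estimates. We assume a stable network, independent Gaussian disturbances with minimum-phase noise polynomials, nonredundant measurements, and plants that are identifiable from the exogenous signals. For almost all parameter values, removal is free if and only if the network splits into unconnected parts with one measured signal each. The criterion covers every zero-one interconnection and all positive module orders, and it does not depend on the excitation. With one measured signal and a generic plant, the global minimizers with and without the constraint give identical plant estimates for all sufficiently long records, with probability one. With two measured signals, the variance can increase by an arbitrarily large factor.

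**Keywords.** System identification, Networks, Maximum likelihood estimation, Riccati equation, Efficiency.

## I. Introduction

Hansson, da Mata and Andersen [1] study maximum likelihood (ML) estimation for a known interconnection of autoregressive moving-average models with exogenous inputs (ARMAX) under partial measurements. In the innovation form of their problem, the Kalman gain and the innovation covariance must satisfy an algebraic Riccati equation. They mention that this constraint could be dropped, and they warn that the extra freedom may cause overfitting [1, Sec. VIII]. They work instead with a missing-data formulation whose matrices grow with the record length, see also [2], [3]. We ask for which networks the constraint improves the plant estimates at all.

Three lines of earlier work bear on this question. The first concerns identifiability and consistency under partial measurements [1], [4], [5]. These properties do not separate the two estimators, since both are consistent. The cases in [1, Sec. III] where the Riccati equation has an explicit solution make the constraint easy to impose, but they do not make it redundant.

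The second concerns variance. Enlarging a correct model structure cannot reduce the asymptotic covariance of the ML estimate [6]. A flexible noise model can forfeit the information carried by noise in a feedback loop [7]. Such effects can be expressed through orthogonal projections [8], and explicit variance results exist for special structures such as cascades [9].

The third concerns noise models. Output correlations are linear in the noise covariances and determine only a limited number of them [10]. Direct estimation of the Kalman gain is studied in [10], [11]. A scalar spectrum can be divided among ARMA components by partial fractions, up to transfers of white noise [12]. This is the special case of our one-signal result in which no module feeds another. We know of no earlier characterization of the networks for which the relaxation is efficient.

Under the assumptions stated in Sections II and III, the contributions are:

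1. a necessary and sufficient graph condition for the relaxed estimator to be efficient at almost all parameter values (Theorem 5);
2. eventual equality of the two plant estimates for generic plants when one signal is measured (Theorem 6).

We first reduce the question to a comparison of two linear spaces of spectra. We then compute limits of these spaces under weak coupling and use them to prove both theorems. Two technical proofs are placed in the Appendix.

### A. Notation

For a real rational matrix we write $X^*(z)=X(1/z)^T$. The abbreviation "$+\,\mathrm{c.c.}$" adds $X^*$ to the preceding term $X$. The symbol $\int$ denotes the mean over the unit circle. A matrix or polynomial is *stable* if its eigenvalues or zeros lie in the open unit disc. A family of subspaces is *analytic* if it has a basis that depends real-analytically on the parameters. A *section* is an analytic choice of one element from each subspace.

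## II. Model of Network

We use the model of [1]. There are $M$ modules

$$\mathbf A^i(z)\mathbf y^i=\mathbf B^i(z)\mathbf u^i+\mathbf C^i(z)\mathbf e^i .$$

Here $\mathbf A^i$ and $\mathbf C^i$ are monic of degree $n^i\ge1$, and $\deg\mathbf B^i<n^i$. The $e^i$ are independent Gaussian white noises with variances $\lambda^i>0$. The interconnection and the $p$ measured signals are

$$u_k=\Upsilon y_k+\Omega r_k,\qquad x_{o,k}=Jy_k+J_rr_k ,$$

where all four matrices are known zero-one matrices. The matrix $J$ is called $J_{eo}$ in [1].

Let $n=\sum_in^i$. The plant parameter $\eta=(a,b)$ collects the coefficients of the $\mathbf A^i$ and $\mathbf B^i$, and the full parameter is $\theta=(\eta,c,\lambda)$. We write $\mathbf A$, $\mathbf B$ and $\Lambda$ for the diagonal matrices with entries $\mathbf A^i$, $\mathbf B^i$ and $\lambda^i$, and we let $\mathbf G=\mathbf A^{-1}\mathbf B$.

Realizing each module in observer form, with $y_k=H\xi_k+e_k$, gives

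$$\xi_{k+1}=F_c\xi_k+G_rr_k+G_ee_k,\qquad x_{o,k}=H_o\xi_k+J_rr_k+Je_k .\tag{1}$$

The matrix $H_o=JH$ is constant, $F_c$ and $G_r$ depend only on $\eta$, and $\det(zI-F_c)=\det(\mathbf A-\mathbf B\Upsilon)$. The transfer function from $r$ to $x_o$ is $\mathbf G_c(z;\eta)$. We call $\eta$ stable if $F_c$ is stable. Let $\Theta_o$ be the open set of $\theta$ for which $\eta$ and all $\mathbf C^i$ are stable.

The graph of the network has an edge $i\to j$ when $\Upsilon_{ji}=1$. Module $i$ is *direct* if column $i$ of $J$ is nonzero. We assume throughout:

- **A1.** $J$ has full row rank.
- **A2.** Every module is direct or has a path to a direct module.

Thus redundant measurements and modules that affect no measurement have been removed.

We call the network **split** if its modules can be partitioned into $p$ groups such that no edge joins different groups, and the nonzero columns of $J$ within each group are equal. By A1, the $p$ columns obtained in this way form a basis. After a constant change of output coordinates, a split network therefore consists of $p$ unconnected networks with one measured signal each. Every network with $p=1$ is split. No weakly connected network with $p\ge2$ is split.

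## III. Constrained and Relaxed Problems

Given $(\eta,K,\Sigma_\epsilon)$, define the prediction errors by

$$\hat\xi_{k+1}=F_c\hat\xi_k+G_rr_k+K\epsilon_k,\qquad \epsilon_k=x_{o,k}-H_o\hat\xi_k-J_rr_k,\qquad\hat\xi_1=0,$$

and let

$$L_N(\eta,K,\Sigma_\epsilon)=\frac1{2N}\sum_{k=1}^N\left(\epsilon_k^T\Sigma_\epsilon^{-1}\epsilon_k+\ln\det\Sigma_\epsilon\right).$$

For $\theta\in\Theta_o$, the Riccati equation

$$\begin{aligned}\Sigma+K\Sigma_\epsilon K^T&=F_c\Sigma F_c^T+G_e\Lambda G_e^T,\\ K\Sigma_\epsilon&=F_c\Sigma H_o^T+G_e\Lambda J^T,\\ \Sigma_\epsilon&=H_o\Sigma H_o^T+J\Lambda J^T\end{aligned}\tag{2}$$

has a unique solution with $F_c-KH_o$ stable and $\Sigma_\epsilon\succ0$ [1, Lemma 1]. Denote the resulting triple $(\eta,K,\Sigma_\epsilon)$ by $R(\theta)$.

The **constrained problem** minimizes $L_N(R(\theta))$ over a compact set $\Theta\subset\Theta_o$ that has the true parameter $\theta_0$ in its interior.

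The **relaxed problem** omits (2). It minimizes $L_N$ over a compact set $\Xi$ of triples for which $F_c$ and $F_c-KH_o$ are stable and $\Sigma_\epsilon\succ0$. We require that $\Xi$ contain $R(\Theta)$ and have $R(\theta_0)$ in its interior.

By an estimate we mean a global minimizer. Statements about estimates use two further assumptions, which correspond to those used for efficiency in [1]:

- **A3.** The process $r$ is stationary, ergodic and independent of $e$, with finite variance and spectral density $\Phi_r\succ0$.
- **A4.** $\mathbf G_c(\cdot\,;\eta)=\mathbf G_c(\cdot\,;\eta_0)$ implies $\eta=\eta_0$, and the derivative of $\eta\mapsto\mathbf G_c$ is injective at $\eta_0$.

## IV. Noise Spectra and Asymptotic Covariance

Let $P^i=\lambda^i\mathbf C^i\mathbf C^{i*}$, and let $\mathbf N_i$ be column $i$ of $J(\mathbf A-\mathbf B\Upsilon)^{-1}$. The noise in $x_o$ has spectrum

$$\Phi(\eta,P)=\sum_{i=1}^MP^i\,\mathbf N_i\mathbf N_i^* .\tag{3}$$

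This expression is linear in $P$. We let each $P^i$ range over all real symmetric Laurent polynomials of degree at most $n^i$, with no sign condition, so that $P\in\mathbb R^{n+M}$. Define the structured space and the free space

$$\begin{aligned}\mathcal S(\eta)&=\{\Phi(\eta,P):P\in\mathbb R^{n+M}\},\\ \mathcal F(\eta)&=\{D+Z+Z^*:\ D=D^T\text{ constant},\ Z=H_o(zI-F_c)^{-1}\Gamma,\ \Gamma\in\mathbb R^{n\times p}\}.\end{aligned}$$

The noise spectrum of the relaxed model is $\mathbf G_o\Sigma_\epsilon\mathbf G_o^*$, where $\mathbf G_o=I+H_o(zI-F_c)^{-1}K$.

**Lemma 1.** *Let $\eta$ be stable.*

*(a) $\mathcal S(\eta)\subset\mathcal F(\eta)$, and $\mathbf G_o\Sigma_\epsilon\mathbf G_o^*\in\mathcal F(\eta)$.*

*(b) For stable $\mathbf C^i$, the map $(c,\lambda)\mapsto P$ is a diffeomorphism onto the set where every $P^i$ is positive on the unit circle.*

*(c) If $(F_c,H_o)$ is observable, then $(K,\Sigma_\epsilon)\mapsto\mathbf G_o\Sigma_\epsilon\mathbf G_o^*$ is an injective local diffeomorphism into $\mathcal F(\eta)$ on the set where $F_c-KH_o$ is stable and $\Sigma_\epsilon\succ0$.*

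*Proof.* In both models the noise covariance at lag $k\ge1$ has the form $H_oF_c^{k-1}\Gamma$. Positive $P$ span $\mathbb R^{n+M}$, so (a) follows.

Injectivity in (c) follows from observability and uniqueness of the monic minimum-phase spectral factor. If a variation leaves the spectrum unchanged, then

$$\delta\Sigma_\epsilon+\left(\mathbf G_o^{-1}\delta\mathbf G_o\,\Sigma_\epsilon+\mathrm{c.c.}\right)=0 .$$

Since $\mathbf G_o^{-1}\delta\mathbf G_o$ is stable and strictly proper, $\delta\Sigma_\epsilon=0$ and $\delta\mathbf G_o=0$. Observability gives $\delta K=0$. Both the domain and $\mathcal F(\eta)$ have dimension $np+p(p+1)/2$, which proves (c). The same argument for scalars, together with the Fejér–Riesz theorem, proves (b). ∎

Let $d$ be the largest value of $\dim\mathcal S(\eta)$. A stable $\eta$ is **regular** if $\dim\mathcal S(\eta)=d$ and $(F_c,H_o)$ is observable. Lemma 4 below shows that almost every stable $\eta$ is regular.

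For $\Phi\succ0$ on the unit circle, introduce the inner product

$$\langle X,Y\rangle_\Phi=\tfrac12\int\operatorname{tr}\left(\Phi^{-1}X\Phi^{-1}Y\right)$$

on functions with $X=X^*$. Let $\mathbf G_c'[h]$ and $\Phi'[h]$ be the derivatives with respect to $\eta$ in the direction $h$, the latter at fixed $P$. For $\mathcal V=\mathcal S$ or $\mathcal V=\mathcal F$, define the symmetric matrix $\mathcal I_{\mathcal V}$ by

$$h^T\mathcal I_{\mathcal V}h=\int\operatorname{tr}\left(\Phi^{-1}\mathbf G_c'[h]\,\Phi_r\,\mathbf G_c'[h]^*\right)+\min_{X\in\mathcal V(\eta)}\|\Phi'[h]+X\|_\Phi^2 .\tag{4}$$

We use two standard facts about the criterion $L_N$ under A3, see [13, Theorems 8.2, 8.3 and 9.1, Sec. 9.4] and [1, Sec. VII].

- On a compact, smoothly parametrized set of stable predictors that contains the true one, the triples $(\mathbf G_c,\mathbf G_o,\Sigma_\epsilon)$ of all minimizers converge to the true triple with probability one.
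- Suppose also that the models near the true one are smoothly parametrized by an open set, and that the Fisher information

$$\int\operatorname{tr}\left(\Phi^{-1}\delta\mathbf G_c\Phi_r\delta\mathbf G_c^*\right)+\|\delta\Phi\|_\Phi^2\tag{5}$$

is positive definite in these coordinates. Then $\sqrt N$ times the estimation error is asymptotically normal, with the inverse information as covariance.

**Lemma 2.** *Assume A1–A4 and let $\eta_0$ be regular. Both plant estimates converge to $\eta_0$ with probability one. Moreover, $\sqrt N(\hat\eta_N-\eta_0)$ is asymptotically normal, with covariance $\mathcal I_{\mathcal S}^{-1}$ for the constrained problem and $\mathcal I_{\mathcal F}^{-1}$ for the relaxed problem.*

*Proof.* The first fact, A4 and compactness give $(\hat\eta_N,\hat\Phi_N)\to(\eta_0,\Phi_0)$. Near $\eta_0$ the space $\mathcal V(\eta)$ has an analytic basis $X_m(\eta)$. Writing $\Phi=\sum_mv_mX_m(\eta)$ gives coordinates $(\eta,v)$ for all models near the true one.

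By Lemma 1 and the interiority assumptions, each model set contains a full neighborhood of the true point in its coordinates. By Lemma 1(c), $L_N$ is smooth in them. The form (5) is positive definite by A3, A4 and independence of the $X_m$, so the second fact applies.

The inverse of the $\eta$-block of the covariance is obtained by minimizing (5) over $\delta v$ with $\delta\eta=h$ fixed. The corresponding $\delta\Phi$ fill $\Phi'[h]+\mathcal V(\eta_0)$, which gives (4). ∎

Let $Q_\Phi$ be the orthogonal projection onto $\mathcal F$ minus the orthogonal projection onto $\mathcal S$, both taken in $\langle\cdot,\cdot\rangle_\Phi$. Since $\mathcal S\subset\mathcal F$,

$$h^T(\mathcal I_{\mathcal S}-\mathcal I_{\mathcal F})h=\|Q_\Phi\Phi'[h]\|_\Phi^2 .\tag{6}$$

The lost information is therefore independent of $\Omega$ and $\Phi_r$. It vanishes exactly when

$$Q_\Phi\Phi'[h]=0\quad\text{for all }h.\tag{7}$$

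**Lemma 3.** *If (7) holds on a subset of $\Theta_o$ of positive measure, then it holds at every $(\eta,P)$ with $\eta$ regular and $\Phi(\eta,P)\succ0$.*

*Proof.* The set of stable $\eta$ is connected, because replacing $(a^i_j,b^i_j)$ by $(s^ja^i_j,s^jb^i_j)$ multiplies every closed-loop pole by $s\in[0,1]$. For each stable $\eta$, the set of $P$ with $\Phi(\eta,P)\succ0$ is convex, and by A1 it contains $P=(1,\dots,1)$. Hence the pairs $(\eta,P)$ with $\eta$ stable and $\Phi\succ0$ form a connected open set.

Choose generators of $\mathcal S$ and of $\mathcal F$ that are bases for almost all $\eta$. Multiply $Q_\Phi\Phi'[h]$ by their two Gram determinants. By Cramer's rule, the product extends analytically to the whole connected set. By Lemma 1(b) it vanishes on a set of positive measure, so it vanishes identically. This proves (7) on a dense set, and $Q_\Phi$ is continuous at regular points. ∎

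## V. Weakly Coupled Networks

The space $\mathcal S(\eta)$ is hard to describe for a general plant. We therefore scale the numerators so that one path from each module dominates. Weightings of this kind are familiar from tropical proofs of generic rank [14].

Give module $j$ the weight $2^j$. The weight of a walk is the total weight of its modules after the first one. Among the walks from $i$ to a direct module, let $\pi_i$ be a lightest one. Denote its weight by $w_i$, and the column of $J$ at its end by $\ell_i$. For a direct module, $\pi_i$ is trivial and $w_i=0$.

The walk $\pi_i$ is unique. It repeats no module, so its weight determines its set of modules. It has no forward shortcut, so this set determines their order. If $j$ lies on $\pi_i$, then $\pi_j$ is the final part of $\pi_i$, and hence $\ell_j=\ell_i$.

Take distinct numbers $\mu_1,\dots,\mu_n\in(0,1)$ and assign $n^i$ of them to module $i$ as the zeros of $\mathbf A^i$. If $\mu_\alpha$ belongs to module $i$, write

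$$\ell_\alpha=\ell_i,\qquad\varphi_\alpha(z)=\frac{\ell_\alpha}{z-\mu_\alpha}.$$

Let $\mathbf B^i=t^{2^i}\bar{\mathbf B}^i$, where the fixed polynomials $\bar{\mathbf B}^i$ have positive coefficients. This defines a plant $\eta(\mu,t)$, which is stable for small $t$. Put

$$\gamma_j=\bar{\mathbf B}^j/\mathbf A^j,\qquad g_i=\prod_{j\in\pi_i,\ j\ne i}\gamma_j .$$

Let $\mathbf T_i=\mathbf A^i\mathbf N_i$, which is column $i$ of $J(I-\mathbf G\Upsilon)^{-1}$. Expanding the inverse as a sum over walks gives, uniformly on the unit circle,

$$\mathbf T_i=t^{w_i}\left(g_i\ell_i+O(t)\right).\tag{8}$$

In this notation (3) reads $\Phi=\sum_i\psi_i\mathbf T_i\mathbf T_i^*$, with $\psi_i=P^i/(\mathbf A^i\mathbf A^{i*})$.

**Lemma 4.** *Under A1 and A2, the stable $\eta$ that are not regular lie in a proper algebraic set. Moreover, one can choose the $\bar{\mathbf B}^i$, an open set $U$ of vectors $\mu$, and $t_0>0$ such that the following hold for $\mu\in U$.*

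*(a) The plant $\eta(\mu,t)$ is regular for $0<|t|<t_0$. The spaces $\mathcal S(\eta(\mu,t))$ and $\mathcal F(\eta(\mu,t))$ extend across $t=0$ as analytic families of constant dimension. Denote their values at $t=0$ by $\mathcal S_0(\mu)$ and $\mathcal F_0(\mu)$.*

*(b) $\mathcal F_0(\mu)=\{D+Z+Z^*:\ D=D^T,\ Z=\sum_\alpha\varphi_\alpha\rho_\alpha^T,\ \rho_\alpha\in\mathbb R^p\}$.*

*(c) $\mathcal S_0(\mu)$ contains $\ell_\alpha\ell_\alpha^T$ and $\varphi_\alpha\ell_\alpha^T+\mathrm{c.c.}$ for every $\alpha$.*

*Proof.* See Appendix A. ∎

The space $\mathcal S_0$ may contain more than the elements listed in (c). We will not need to compute the remaining ones.

## VI. Efficiency

**Theorem 5.** *Assume A1 and A2.*

*(i) If the network is split, then $d=n+p$, and $\mathcal I_{\mathcal S}=\mathcal I_{\mathcal F}$ at every $\theta\in\Theta_o$ with regular $\eta$.*

*(ii) If the network is not split, then $\mathcal I_{\mathcal S}-\mathcal I_{\mathcal F}$ is positive semidefinite and nonzero for almost every $\theta\in\Theta_o$.*

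*Proof.* Replacing $x_o$ by $Lx_o$, with $L$ invertible, maps $X$ to $LXL^T$ and preserves (6). We use such changes of coordinates in both parts.

*Proof of (i).* Choose coordinates in which the nonzero columns of $J$ are standard basis vectors. Then $F_c$ and $H_o$ are block diagonal. The matrices $\Phi$, $\Phi'[h]$ and all elements of $\mathcal S$ are diagonal.

The diagonal parts of the elements of $\mathcal F$ form a space of dimension at most $n+p$, and this space contains $\mathcal S$. Lemma 4(c) gives $d\ge n+p$. At regular $\eta$ the two spaces are therefore equal. Since $\Phi$ is diagonal, off-diagonal functions are orthogonal to diagonal ones. The two minima in (4) thus agree.

*Proof of (ii).* Suppose that (7) holds on a set of positive measure. We show that the network is split. By Lemma 3, (7) holds at $\eta(\mu,t)$ for small $t\neq0$ and every $P$ with $\Phi\succ0$. By Lemma 4(a), $Q_\Phi$ extends continuously to $t=0$.

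Choose coordinates such that $JJ^T=I$. Two nonzero columns of $J$ are still parallel only if they are equal. Identify $X=D+Z+Z^*$, where $Z$ is stable and strictly proper, with the pair $(D,Z)$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_0$ in $\langle\cdot,\cdot\rangle_I$. It keeps $D$ and projects each column of $Z$ onto $\operatorname{span}\{\varphi_\alpha\}$ in $L^2$.

*Step 1: moving a pole.* Write $\partial_\alpha=\partial/\partial\mu_\alpha$. We claim that

$$\Pi\,\partial_\alpha X\in\mathcal S_0\quad\text{for every section $X$ of $\mathcal S_0$ and every $\alpha$.}\tag{9}$$

Extend $X$ to a section $X(\mu,t)$, and put

$$\Phi_\tau=\sum_{m\text{ direct}}\mathbf T_m\mathbf T_m^*+\tau X .$$

At $t=0$ this equals $I+\tau X$, so it is positive definite for small $t$ and $\tau$. For $t\ne0$ it has locally the form $\Phi(\eta(\mu,t),P(\mu,t))$ with $P$ analytic. Hence $\partial_\alpha\Phi_\tau\in\Phi'[\partial_\alpha\eta]+\mathcal S$, and (7) gives $Q_{\Phi_\tau}\partial_\alpha\Phi_\tau=0$.

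Letting $t\to0$ gives $\tau Q_{I+\tau X}\partial_\alpha X=0$. Divide by $\tau$ and let $\tau\to0$. The result is $Q_I\partial_\alpha X=0$, which is (9).

*Step 2: scaling a numerator.* Let $i\to j$ be an edge. Define

$$f=\frac{g_j\gamma_jg_i^*}{\mathbf A^i\mathbf A^{i*}},\qquad Y_{ij}=f\,\ell_j\ell_i^T+\mathrm{c.c.}$$

We claim that

$$\Pi Y_{ij}\in\mathcal S_0 .\tag{10}$$

Let $h$ be the direction $\delta\mathbf B^j=\mathbf B^j$. With $\mathbf W=\Upsilon(I-\mathbf G\Upsilon)^{-1}=\Upsilon+O(t)$, differentiation gives

$$\Phi'[h]=\mathbf T_j\mathbf G^j\sum_m\mathbf W_{jm}\psi_m\mathbf T_m^*+\mathrm{c.c.}$$

Take $\psi_m=1$ for direct modules and $\psi_m=0$ for the others. Then add $\tau t^{-2w_i}/(\mathbf A^i\mathbf A^{i*})$ to $\psi_i$, where $\tau\ge0$. By (8), as $t\to0$,

$$\Phi\to I+\tau\frac{g_ig_i^*}{\mathbf A^i\mathbf A^{i*}}\ell_i\ell_i^T,\qquad t^{\,w_i-w_j-2^j}\,\Phi'[h]\to Y_0+\tau Y_{ij}.$$

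Here $Y_0=0$ if $w_i>0$. If $w_i=0$, then

$$Y_0=g_j\gamma_j\ell_j\sum_{m\text{ direct}}\Upsilon_{jm}\ell_m^T+\mathrm{c.c.}$$

In both cases $Y_0\in\mathcal F_0$. Indeed, $g_j\gamma_j$ is strictly proper, and its poles are simple and belong to modules $m$ with $\ell_m=\ell_j$.

The limit of (7) with $\tau=0$ now gives $Y_0\in\mathcal S_0$. For $\tau>0$ the limit of (7) therefore says that $Q_\Phi Y_{ij}=0$. Letting $\tau\to0$ proves (10).

*Step 3: clusters.* Call two poles *adjacent* if $\ell_\alpha^T\ell_\beta\ne0$. Call the connected components of this relation *clusters*. Vectors $\ell_\alpha$ from different clusters are orthogonal, and all poles of a module lie in one cluster. Let cluster $C$ have $n_C$ poles and $M_C\le n_C$ modules. Define

$$\mathcal Z_C=\Big\{\Big(0,\sum_{\alpha\in C}\varphi_\alpha\rho_\alpha^T\Big):\rho_\alpha\in\mathbb R^p\Big\},\qquad\mathcal B_C=\operatorname{span}\{(0,\varphi_\alpha\ell_\alpha^T):\alpha\in C\}.$$

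Then $\mathcal F_0$ is the orthogonal sum of the constant symmetric matrices and the spaces $\mathcal Z_C$. By Lemma 4(c), $\mathcal B_C\subset\mathcal S_0$.

Suppose that an edge $i\to j$ joins two different clusters. Every Fourier coefficient of $f$ is positive. This is because $1/(\mathbf A^i\mathbf A^{i*})$ has this property, while the other factors are nonzero and have nonnegative coefficients. Consequently both $f$ and $f^*$ have positive inner product with every $1/(z-\mu_\alpha)$.

In the cluster of $j$, the component of $\Pi Y_{ij}$ is thus a nonzero column times $\ell_i^T$. In the cluster of $i$, it is a nonzero column times $\ell_j^T$. In each case the row vector is orthogonal to all $\ell_\alpha$ of that cluster. Hence

$$\text{for both clusters $C$, the $\mathcal Z_C$-component of $\Pi Y_{ij}$ is not in $\mathcal B_C$.}\tag{11}$$

*Step 4: counting dimensions.* Call a cluster *isolated* if all its vectors $\ell_\alpha$ are equal and no edge joins it to another cluster. An isolated cluster is a separate network with one output and $n_C$ states. Its modules therefore contribute at most $n_C+1$ dimensions to (3). Any other cluster contributes at most $n_C+M_C$, the number of its noise parameters. Thus

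$$d\le\sum_C(n_C+1)+\sum_{C\text{ not isolated}}(M_C-1).\tag{12}$$

By (9), Lemma 7 in Appendix B applies to $\mathcal S_0$. Fix a $\mu$ at which its conclusions hold. For $n_C\ge2$, the lemma says that $\mathcal S_0$ contains the $\mathcal Z_C$-component of each of its elements, and that $\dim(\mathcal S_0\cap\mathcal Z_C)$ is a multiple of $n_C$.

If such a cluster is not isolated, then $\mathcal S_0\cap\mathcal Z_C$ is strictly larger than $\mathcal B_C$. This follows from Lemma 7(c) if the cluster has unequal vectors $\ell_\alpha$, and from (10) and (11) if an edge joins it to another cluster. The dimension is then at least $2n_C$.

By Lemma 4(c), $\mathcal S_0$ also contains one constant $\ell_\alpha\ell_\alpha^T$ for each cluster, and these constants are independent. Hence

$$d=\dim\mathcal S_0\ge\sum_C(n_C+1)+\sum_{\substack{C\text{ not isolated}\\ n_C\ge2}}n_C .\tag{13}$$

Since $M_C\le n_C$, the bounds (12) and (13) force every non-isolated cluster to have $n_C=M_C=1$. They then give $d=\sum_C(n_C+1)$, so $\mathcal S_0$ is spanned by constants and the spaces $\mathcal B_C$. A non-isolated cluster with one pole is joined by an edge to another cluster. This contradicts (10) and (11).

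All clusters are therefore isolated. Their vectors are mutually orthogonal and span $\mathbb R^p$, so there are exactly $p$ clusters. The network is split. ∎

**Corollary 5.1.** *For almost every $\theta_0\in\Theta_o$ at which A1–A4 hold, the constrained and relaxed plant estimates have the same asymptotic covariance if and only if the network is split. If it is not split, relaxation strictly increases the asymptotic variance of at least one plant coefficient.*

*Proof.* Combine Lemmas 2 and 4 with Theorem 5. In case (ii), the matrix $\mathcal I_{\mathcal F}^{-1}-\mathcal I_{\mathcal S}^{-1}$ is positive semidefinite and nonzero, so it has a positive diagonal entry. ∎

## VII. One Measured Signal

For $p=1$ the two estimators agree exactly.

**Theorem 6.** *Assume A1–A4, let $p=1$, and let $\eta_0$ be regular. With probability one, for all sufficiently large $N$, the constrained and relaxed problems have the same optimal value and the same set of optimal plant parameters.*

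*Proof.* By Theorem 5(i), $\dim\mathcal S(\eta)=n+1$ near $\eta_0$. Hence $\mathcal S(\eta)=\mathcal F(\eta)$ there. Lemma 1 shows that $R$ is a submersion at $\theta_0$, so $R(\Theta)$ contains a neighborhood of $R(\theta_0)$.

By the first fact in Section IV, A4 and observability, all relaxed minimizers converge to $R(\theta_0)$. They eventually lie in $R(\Theta)$. Since $R(\Theta)\subset\Xi$, the optimal values and the sets of optimal triples then coincide. ∎

*Remark 1.* For $p=1$ the relaxed problem has $n+1$ noise parameters, whereas the constrained problem has $n+M$. At a regular plant, the values of $(c,\lambda)$ that produce the true spectrum form a manifold of dimension exactly $M-1$. The relaxation removes this redundancy. It amounts to the least-squares prediction-error problem for

$$\mathbf x_o=\mathbf G_c(z;\eta)\,\mathbf r+\frac{\tilde{\mathbf C}(z)}{\det(\mathbf A-\mathbf B\Upsilon)}\,\boldsymbol\epsilon,$$

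where $\tilde{\mathbf C}$ is a free stable monic polynomial of degree $n$. Evaluating its criterion takes a number of operations that is linear in $N$.

## VIII. Discussion

The network used in the experiments of [1] has

$$u^1=y^2+y^3+r^1,\qquad u^2=r^2,\qquad u^3=y^1+r^3 .$$

Suppose that only $u^3$ is measured. The numerator of (3) is

$$P^1|\mathbf A^2\mathbf A^3|^2+|\mathbf B^1|^2\left(P^2|\mathbf A^3|^2+P^3|\mathbf A^2|^2\right),$$

which is a polynomial in $z+1/z$. Assume that $\mathbf B^1\ne0$ and $\mathbf A^2(0)\mathbf A^3(0)\ne0$, and that no two of $\mathbf A^2,\mathbf A^3,\mathbf B^1$ have equal or reciprocal zeros. Two applications of Bézout's identity then produce every polynomial of degree at most $n$. Every such stable plant is regular, and under A3 and A4 Theorem 6 shows that the Riccati constraint can be dropped.

If both $u^1$ and $u^3$ are measured, the network is not split. Dropping the constraint then loses information for almost all parameters. Likewise, when all module outputs are measured, the network is split only if $\Upsilon$ is diagonal, even though (2) then has an explicit solution.

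The loss has no uniform bound. Consider two first-order modules with $u^1=r$ and $u^2=y^1$, and measure both outputs. Let $r$ be white with variance $\sigma^2$. Let the true parameters have $a=c=0$ and $b^1b^2\ne0$, so that

$$y^1_k=b^1r_{k-1}+e^1_k,\qquad y^2_k=b^2y^1_{k-1}+e^2_k .$$

This plant is regular and satisfies A4. All coefficients are estimated. Put $s=(b^1)^2\sigma^2/\lambda^1$.

In the constrained model, the regressors of the second equation are $y^1_{k-1}$, $y^2_{k-1}$ and $e^2_{k-1}$. The first is uncorrelated with the other two. The asymptotic variance for $b^2$ is therefore $\lambda^2/(\lambda^1(1+s))$.

The relaxed model is

$$y_k=F_cy_{k-1}+G_rr_{k-1}+\epsilon_k+(K-F_c)\epsilon_{k-1},$$

which adds the regressor $e^1_{k-1}$ to the second equation. Only the part $b^1r_{k-2}$ of $y^1_{k-1}$ remains informative, and the variance becomes $\lambda^2/(\lambda^1s)$. The ratio of the two variances is $1+1/s$, which is unbounded as the excitation weakens. The mechanism is the one described for a single feedback loop in [7].

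## IX. Conclusions

Under A1–A4 and for almost all parameters, the Riccati constraint improves the plant estimates exactly when the network is not split. This can be read off from $\Upsilon$ and $J$. With one measured signal and a regular plant, the constraint eventually has no effect on the estimate, whatever the topology. The results concern global minimizers and do not compare the local minima of the two problems.

## X. Appendix

### A. Proof of Lemma 4

*The free space.* For small $t$, the matrix $F_c$ has $n$ simple eigenvalues $z_\alpha(\mu,t)$ with $z_\alpha(\mu,0)=\mu_\alpha$, and analytic eigenvectors $\xi_\alpha$. Let $\mu_\alpha$ belong to module $i$, and put $y=H\xi_\alpha$. The observer form is observable, so we may normalize $y^i=1$.

For $j\ne i$, the eigenvector equation gives $y^j=\mathbf G^j(z_\alpha)(\Upsilon y)^j$. Iteration expresses $y^j$ as a sum over the walks from $i$ to $j$ that do not return to $i$. Therefore

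$$H_o\xi_\alpha=Jy=t^{w_i}\left(g_i(\mu_\alpha)\ell_i+O(t)\right),\qquad g_i(\mu_\alpha)\neq0 .$$

It follows that $(F_c,H_o)$ is observable for small $t\ne0$. The space $\mathcal F$ is spanned by the symmetric constants and the functions $H_o\xi_\alpha\rho^T/(z-z_\alpha)+\mathrm{c.c.}$ Dividing the latter by $t^{w_i}g_i(\mu_\alpha)$ gives an analytic basis whose value at $t=0$ proves (b).

*Genericity.* After the common denominator in (3) is cleared, both conditions in the definition of regularity are rank conditions on matrices that are polynomial in $\eta$. Each holds somewhere, so they fail only on a proper algebraic set.

Plants with distinct poles in $(0,1)$ and positive numerator coefficients form an open set. We can thus choose the $\bar{\mathbf B}^i$ so that the polynomial family $\eta(\mu,t)$ is not contained in the exceptional set.

*The structured space.* Start with a small ball $U$. Choose $d$ generators $X_1,\dots,X_d$ of $\mathcal S(\eta(\mu,t))$ that are analytic near $U\times\{0\}$ and whose $L^2$ Gram determinant is not identically zero.

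Suppose that they are dependent at $t=0$ for all $\mu\in U$. On a smaller ball there is then an analytic relation $\sum_mq_m(\mu)X_m(\mu,0)=0$ with one coefficient equal to one. Replace the corresponding generator by $t^{-1}\sum_mq_mX_m$. The new generator is analytic, the span is unchanged for $t\ne0$, and the Gram determinant is divided by $t^2$.

This can happen only finitely often. After shrinking $U$ and $t_0$, the generators are independent on $U\times(-t_0,t_0)$. This proves (a).

*The elements in (c).* By (8), $\mathcal S_0$ contains $\psi g_ig_i^*\ell_i\ell_i^T$ for every $\psi=P^i/(\mathbf A^i\mathbf A^{i*})$. Taking $i$ direct and $\psi=1$ gives the constants. For a pole $\mu_\alpha$ of module $i$, take

$$\psi=\chi_\alpha:=\frac1{z-\mu_\alpha}+\frac1{z^{-1}-\mu_\alpha}.$$

The function $\chi_\alpha g_ig_i^*$ is invariant under $z\mapsto1/z$, is finite at $0$ and $\infty$, and has simple poles. By partial fractions it is a combination of $1$, $\chi_\alpha$, and the $\chi_\beta$ of the later modules on $\pi_i$. The coefficient of $\chi_\alpha$ is $g_i(\mu_\alpha)g_i(1/\mu_\alpha)\ne0$. All these modules have the same vector $\ell_i$. Induction on $w_i$ gives $\chi_\alpha\ell_\alpha\ell_\alpha^T\in\mathcal S_0$, which proves (c). ∎

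### B. Subspaces Preserved by Projected Differentiation

We use the notation of the proof of Theorem 5(ii). Property (9) says that $\mathcal S_0$ is a parallel subbundle of $\mathcal F_0$. The next proof rests on the classical fact that a parallel subbundle is invariant under curvature [15]. We carry out the computation directly.

**Lemma 7.** *Let $\mathcal V(\mu)\subset\mathcal F_0(\mu)$, $\mu\in U$, be an analytic family such that $\Pi\partial_\alpha X\in\mathcal V$ for every section $X$ and every $\alpha$. For almost every $\mu$ and every cluster $C$ with $n_C\ge2$:*

*(a) $\mathcal V$ contains the $\mathcal Z_C$-component of each of its elements;*

*(b) $\dim(\mathcal V\cap\mathcal Z_C)$ is a multiple of $n_C$;*

*(c) if $\mathcal V\cap\mathcal Z_C=\mathcal B_C$, then all $\ell_\alpha$ with $\alpha\in C$ are parallel.*

*Proof.* Let $\mathcal K=\operatorname{span}\{\varphi_\alpha\}$ with the $L^2$ inner product. We also write $\Pi$ for the projection of a single column onto $\mathcal K$. Let $\{\tilde\varphi_\alpha\}$ be the basis of $\mathcal K$ dual to $\{\varphi_\alpha\}$, and put

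$$\nu_\alpha=(I-\Pi)\partial_\alpha\varphi_\alpha,\qquad\kappa_{\alpha\beta}=\langle\nu_\alpha,\nu_\beta\rangle .$$

*The commutator.* Write $\nabla_\alpha=\Pi\partial_\alpha$. For $Z=\sum_\alpha\varphi_\alpha\rho_\alpha^T$ we have $\nabla_\beta Z=\partial_\beta Z-\nu_\beta\rho_\beta^T$. Differentiating the relation $\nu_\beta\perp\mathcal K$ gives $\Pi\partial_\alpha\nu_\beta=-\kappa_{\alpha\beta}\tilde\varphi_\alpha$. Hence

$$\nabla_\alpha\nabla_\beta Z=\Pi\partial_\alpha\partial_\beta Z+\kappa_{\alpha\beta}\tilde\varphi_\alpha\rho_\beta^T .$$

It follows that

$$(\nabla_\alpha\nabla_\beta-\nabla_\beta\nabla_\alpha)(D,Z)=\kappa_{\alpha\beta}\,(0,E_{\alpha\beta}Z),\tag{14}$$

where the skew-symmetric operator

$$E_{\alpha\beta}x=\tilde\varphi_\alpha\langle\tilde\varphi_\beta,x\rangle-\tilde\varphi_\beta\langle\tilde\varphi_\alpha,x\rangle$$

acts on each column. By hypothesis, the left side of (14) lies in $\mathcal V$ for every section $(D,Z)$.

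*The coefficient is nonzero.* Let $\alpha\ne\beta$ be adjacent. The function $\kappa_{\alpha\beta}$ is rational in $\mu$. Suppose that it vanishes identically.

Let one of the other poles tend to $1$. Its normalized basis function tends weakly to zero, so $\Pi$ converges strongly to the projection onto the span of the remaining ones. Repeating this, we find that $\kappa_{\alpha\beta}$ also vanishes identically when $\mathcal K=\operatorname{span}\{\varphi_\alpha,\varphi_\beta\}$.

In that case, normalize $\ell_\alpha$ and $\ell_\beta$ to unit length and put $q=\ell_\alpha^T\ell_\beta\ne0$. For $\mu_\alpha=0$ and $\mu_\beta=x$, inversion of the $2\times2$ Gram matrix gives

$$\kappa_{\alpha\beta}=q-\frac{qx^2}{(1-x^2)\left(1-q^2(1-x^2)\right)} .$$

This is unbounded as $x\to1$, a contradiction. For almost every $\mu$, the space $\mathcal V$ is therefore invariant under $(D,Z)\mapsto(0,E_{\alpha\beta}Z)$ for all adjacent pairs.

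*Irreducibility.* The spaces $\mathcal K_C=\operatorname{span}\{\varphi_\alpha:\alpha\in C\}$ are mutually orthogonal. Thus the $\tilde\varphi_\alpha$ with $\alpha\in C$ form a basis of $\mathcal K_C$, and the operators of one cluster annihilate the other clusters.

Let $n_C\ge2$, and let $\mathcal U\subset\mathcal K_C$ be invariant under the operators of $C$. For an adjacent pair, consider the plane spanned by $\tilde\varphi_\alpha$ and $\tilde\varphi_\beta$. If $E_{\alpha\beta}x\ne0$ for some $x\in\mathcal U$, then $E_{\alpha\beta}x$ and $E_{\alpha\beta}^2x$ span this plane, so it lies in $\mathcal U$. Otherwise the plane is orthogonal to $\mathcal U$.

Two planes that share a nonzero vector must fall in the same case. Since the cluster is connected, $\mathcal U$ is either $\mathcal K_C$ or zero. Hence $\mathcal K_C$ is irreducible under the algebra generated by the $E_{\alpha\beta}$.

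*Conclusion.* The space $\mathcal Z_C$ consists of $p$ copies of $\mathcal K_C$. The operators of $C$ act nontrivially on these copies and annihilate the orthogonal complement of $\mathcal Z_C$ in $\mathcal F_0$. So $\mathcal Z_C$ is an isotypic component of a completely reducible representation. An invariant subspace is the sum of its intersections with the isotypic components, and its intersection with $\mathcal Z_C$ is a sum of copies of $\mathcal K_C$. This proves (a) and (b).

Finally, suppose that $\mathcal B_C$ is invariant, and let $E$ be one of the operators. Then $(E\varphi_\alpha)\ell_\alpha^T\in\mathcal B_C$, so $E\varphi_\alpha$ involves only those $\varphi_\beta$ with $\ell_\beta$ parallel to $\ell_\alpha$. These $\varphi_\beta$ span a nonzero invariant subspace, which must be $\mathcal K_C$. This proves (c). ∎
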